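\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\e}{\mathbf e}

\begin{document}
\begin{center}
{\Large Optimal Design of the Multivariate EWMA Chart Uniformly in the Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
{\em We minimize the stationary average delay detection time (SADDT) of the multivariate EWMA chart over all weight parameters, subject to $ARL_0=T$. The minimum is found with relative error $o(1/L)$, where $L=\ln(T\delta^2/\sqrt N)$, $N$ is the dimension and $\delta$ is the signal strength. For fixed $N$ and $\delta$ the additive error is $o(1)$. For fixed $\delta$ the expansion is uniform over $N\le T^2/(\ln T)^7$, while no procedure has delay $o(T)$ in all directions once $N$ is of order $T^2$. The earlier result of Wu and Wu gives the leading term when $N\ln N=o(\ln T)$. Their weight has asymptotic efficiency zero when $N\ge1.5\ln T$. With the weight found here, the chart has asymptotic efficiency $81.45\%$ relative to the minimax procedure over the whole range.}
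\end{quote}

\noindent{\bf Keywords:} Average run length; Change point; High dimension; MEWMA procedure; Overshoot; Stationary average delay detection time.

\medskip
\noindent{\bf Mathematics Subject Classification:} Primary 62L10; Secondary 60G40

\section{Introduction}

The multivariate EWMA (MEWMA) chart of Lowry et al.\ (1992) monitors many streams with a single recursion and needs no knowledge of the direction of a change. Its performance depends on a weight $\beta$. In one dimension, Novikov (1990) studied the chart by martingale methods, and Srivastava and Wu (1993) found the asymptotically optimal weight for Brownian motion; see also Han and Tsung (2004). In several dimensions, Prabhu and Runger (1997) and Knoth (2018) computed steady-state delays and optimal weights numerically. Wu and Wu (2022, Theorem 2) gave the first-order solution
\begin{equation}\label{old}
\beta\sim\frac{k^*\delta^2}{\ln T},\qquad SADDT\sim\frac{c^*\ln T}{\delta^2},\qquad k^*\approx0.5117,\quad c^*\approx2.4554,
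\end{equation}
as $T=ARL_0\to\infty$ with the dimension $N$ fixed. They remarked that it persists when $N\ln N=o(\ln(\beta T))$.

For other procedures, Siegmund and Yakir (2008) and Halme et al.\ (2024) obtained second-order results in fixed dimension. Xie and Siegmund (2013) and Chan (2017) treated sparse changes in many streams, and Chen et al.\ (2022) bounded the delay up to constant factors in high dimension. Halme and Koivunen (2026) review this work. To our knowledge, neither the MEWMA design problem with $N$ comparable to or larger than $\ln T$, nor the higher-order terms in (\ref{old}) for $N>1$, have been settled.

We use the model of Wu and Wu (2022). The observations are
\[
X_t=\mu I_{[t>\nu]}+Z_t,\qquad t=1,2,\dots,
\]
where the $Z_t$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^N$, $\Sigma$ is known and nonsingular, and $\nu$ is the change point. The signal strength is $\delta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. Both $N$ and $\delta$ may vary with $T$.

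Our main finding is that the design is governed in every dimension by the positive root $\Lambda$ of
\begin{equation}\label{Lam}
\delta^2\,T f(N+\Lambda)=1,
\end{equation}
where $f$ is the $\chi^2_N$ density. The asymptotically optimal weight is $2k^*\delta^2/\Lambda$, and the minimal delay is $c^*\Lambda/(2\delta^2)$ plus an explicit correction.

Section 2 defines the chart and collects three estimates. Section 3 gives a dimension-uniform formula for $ARL_0$ (Theorem 1) and then the optimal design (Theorem 2), which is the main result. Section 4 compares the chart with arbitrary procedures and shows that our range of dimensions is the largest possible up to logarithmic factors. Section 5 discusses what remains open. The expansion of the delay is proved in the Appendix.

\section{The MEWMA Chart and Its Stationary Delay}

After multiplying the data by $\Sigma^{-1/2}$ we may take $\Sigma=I_N$ and $\mu=\delta\e$ with $|\e|=1$. For $0<\beta\le1$ put $r=1-\beta$ and $s=\sqrt{1-r^2}$.

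\medskip
\noindent{\bf \underline{MEWMA Procedure}}: {\em With $U_0=0$ and $U_t=rU_{t-1}+sX_t$, stop at
\[
\tau=\inf\{t\ge1:|U_t|>b\}.
\]}
Here $U_t$ is the usual EWMA divided by its limiting standard deviation $\sqrt{\beta/(2-\beta)}$.

Let $ARL_0=E_\infty\tau$. If a procedure is restarted after each false alarm and the change occurs in the distant future, its mean delay is
\begin{equation}\label{saddt}
SADDT=\frac1{ARL_0}\sum_{\nu\ge0}E_\nu(\tau-\nu)^+.
\end{equation}
This is the criterion of Srivastava and Wu (1993), called the cyclical steady-state delay in Knoth (2018).

Write $P^\mu_u$ for the law of the chart when $U_0=u$ and every observation has mean $\mu$. The subscript may also be an initial distribution. By the Markov property,
\[
SADDT=E^\mu_{\pi_*}\tau,\qquad \pi_*(\cdot)=\frac1{ARL_0}\sum_{\nu\ge0}P_\infty(U_\nu\in\cdot\,,\ \tau>\nu).
\]
The law $\pi_*$ is rotation invariant and supported on $B=\{|u|\le b\}$. It satisfies
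\begin{equation}\label{level}
P^0_{\pi_*}(\tau\le n)=\frac1{ARL_0}\sum_{\nu\ge0}P_\infty(\nu<\tau\le\nu+n)\le\frac n{ARL_0}.
\end{equation}

We use the notation
\[
h=b^2,\quad \lambda=h-N,\quad \theta=\frac\lambda b,\quad x=s\theta,\quad p=p(\lambda)=P(\chi^2_N>N+\lambda),
\]
\[
I(\lambda)=\int_0^\lambda\frac{y\,dy}{2(N+y)}=\frac12\Big(\lambda-N\ln\Big(1+\frac\lambda N\Big)\Big).
\]
Limits are taken along arbitrary sequences of parameters, including $N$. They are therefore uniform, and in proofs we may pass to subsequences. The letter $C$ denotes a constant that does not depend on the position in the sequence. The first lemma contains standard chi-square estimates.

\begin{lemma}\label{chi}
For $\lambda>0$ and $0<y\le1$, we have $\theta^2/4\le I(\lambda)\le\theta^2/2$ and $y^2I(\lambda)\le I(y\lambda)\le yI(\lambda)$. If $\theta\ge1$, then $h\le4N\theta^2$. Let $g$ be the $\chi_N$ density. As $\theta\to\infty$,
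\[
p\sim\frac{g(b)}\theta=\frac{2hf(h)}\lambda=\frac{2Nf(N)}\lambda e^{-I(\lambda)},\qquad \frac1{C\theta^2}\le pe^{I(\lambda)}\le1,
\]
and the law of $\theta(\chi_N-b)$ given $\chi_N>b$ tends to the standard exponential law.
\end{lemma}

\noindent{\it Proof.} The bounds on $I$ follow from its integral form. Either $h\le2N$, or $\lambda\ge h/2$ and $\theta^2\ge h/4$. This gives the bound on $h$. Next, $-(\ln g)'(b)=\theta+1/b$, and $1\le-(\ln g)''\le2$ on $[b,\infty)$. Integration gives $p\sim g(b)/\theta$ and the exponential limit. Finally, $f(N)\asymp N^{-1/2}$ by Stirling's formula, and $1/(2\theta^2)\le\sqrt N/\lambda\le1/\theta$. \qed

\medskip
Let $V_t=rV_{t-1}+sZ_t$ be the chain without signal. Unless stated otherwise, $V_0$ has the stationary law $\pi=N(0,I_N)$. The transition operator $\mathcal P$ is self-adjoint on $L^2(\pi)$ and has eigenvalue $r^j$ on the Hermite polynomials of degree $j$. Since $\beta\le1-r^j\le\beta j$ for $j\ge1$,
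\begin{equation}\label{dir}
\beta\,{\rm Var}_\pi\psi\le\langle\psi,(1-\mathcal P)\psi\rangle\le\beta\int|\nabla\psi|^2d\pi.
\end{equation}
Let $1-\gamma$ be the largest eigenvalue of $1_B\mathcal P1_B$, and put $\tau_V=\inf\{t\ge0:|V_t|>b\}$. The next lemma follows the spectral approach of Aldous and Brown (1992). We also use the inequality of Anderson (1955): shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set.

\begin{lemma}\label{spec}
For all $N$, $\beta$ and $b$:

(a) $\gamma\ge\beta p$, and $P(\tau_V\le n)\le\gamma(n+1/\beta)$.

(b) $1/\gamma-1/\beta\le ARL_0\le(1+1/y)/\gamma+(1+\ln(Ny))/\beta$ for every $y\ge2$.

(c) $\gamma\le(1+o(1))\beta\theta^2p$ as $\theta\to\infty$.
\end{lemma}

\noindent{\it Proof.} The operator $1_B\mathcal P1_B$ is compact and nonnegative definite. By the min-max principle, its eigenvalues $z_j$, $j\ge2$, lie in $[0,r]$. Expanding $1_B$ in eigenfunctions gives
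\begin{equation}\label{mix}
P(\tau_V>n)=w_1(1-\gamma)^n+\sum_{j\ge2}w_jz_j^n,\qquad w_j\ge0,\quad\sum_{j\ge1}w_j=1-p.
\end{equation}
The first normalized eigenfunction has variance $1-w_1$, so (\ref{dir}) yields
\begin{equation}\label{w1}
p\le1-w_1\le\gamma/\beta.
\end{equation}
This proves (a) and shows that $1/\gamma-1/\beta\le E\tau_V\le1/\gamma$.

Anderson's inequality for the path $(U_1,\dots,U_n)$ gives $P^0_u(\tau>n)\le P^0_0(\tau>n)$. Hence $ARL_0\ge E\tau_V$. For $n=\lceil\ln(Ny)/\beta\rceil$, the density of $U_n$ with respect to $\pi$ under $P_\infty$ is at most $(1-r^{2n})^{-N/2}\le1+1/y$. Thus $ARL_0\le n+(1+1/y)E\tau_V$, which proves (b).

For (c), take the test function $\psi(u)=(1-e^{-\theta(b-|u|)})^+$. Since $b-\sqrt N\ge\theta/2$, we have $\int\psi^2d\pi\to1$. Log-concavity gives $g(b-y)\le g(b)e^{(\theta+1/b)y}$, so
\[
\int|\nabla\psi|^2d\pi\le\frac{\theta^2g(b)}{\theta-1/b}\sim\theta^2p.
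\]
Now apply (\ref{dir}) and the variational formula for $\gamma$. \qed

\begin{lemma}\label{occ}
Let $\theta\to\infty$ and $n_0=\lceil3\ln h/\beta\rceil$. Then $\pi_*=\pi'+\pi''$ for positive measures such that $\pi'\le(1+Ch^{-2})\pi$ and $\pi''$ has mass at most $n_0/ARL_0$.
\end{lemma}

\noindent{\it Proof.} Put $z=r^{n_0}\le h^{-3}$. For $u,v\in B$, the $n_0$-step transition density with respect to $\pi$ is
\[
(1-z^2)^{-N/2}\exp\Big(\frac{2z\,u\cdot v-z^2|u|^2-z^2|v|^2}{2(1-z^2)}\Big)\le1+Ch^{-2}.
\]
So for $\nu\ge n_0$,
\[
P_\infty(U_\nu\in du,\tau>\nu)\le(1+Ch^{-2})P_\infty(\tau>\nu-n_0)\,\pi(du).
\]
Let $\pi'$ consist of these terms of $\pi_*$, and $\pi''$ of the terms with $\nu<n_0$. \qed

\section{Optimal Design of the MEWMA Chart}

Two functions from Gaussian renewal theory enter the results (Woodroofe, 1982; Siegmund, 1985). With $\phi$ and $\Phi$ the standard normal density and distribution function, they are
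\[
\upsilon(x)=\frac2{x^2}\exp\Big(-2\sum_{j\ge1}\frac{\Phi(-x\sqrt j/2)}j\Big),\qquad
\omega(d)=\frac{1+d^2}{2d}-\sum_{j\ge1}\Big(\frac{\phi(d\sqrt j)}{\sqrt j}-d\,\Phi(-d\sqrt j)\Big).
\]
As $y\to\infty$, a random walk with $N(-x^2/2,x^2)$ steps ever exceeds $y$ with probability asymptotic to $\upsilon(x)e^{-y}$. The overshoot over $y$ of a walk with $N(d,1)$ steps, $d>0$, converges in law to a variable with mean $\omega(d)$. Both functions are continuous, with $\upsilon(0+)=1$ and $\omega(0+)=\rho_+\approx0.5826$.

We begin with the in-control run length.

\begin{theorem}
Suppose $\theta\to\infty$, $x=O(1)$ and $\ln N\le e^{2I(\lambda)/5}$. Then
\begin{equation}\label{arl}
ARL_0\sim\frac1{2\beta\lambda\,\upsilon(x)f(b^2)}=\frac{\Gamma(N/2)\,(b^2/2)^{-N/2}e^{b^2/2}}{2\beta\,(1-N/b^2)\,\upsilon(x)}.
\end{equation}
\end{theorem}

\noindent{\it Proof.} Here $s\to0$ and $x^2\sim2\beta\theta^2$. By Lemma \ref{chi}, the claim is $ARL_0\sim2/(x^2\upsilon(x)p)$. We may assume $x\to x_0$.

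Suppose first that $x_0>0$. Lemma \ref{spec}(c) gives $\gamma\ln(N\theta)/\beta\to0$, so Lemma \ref{spec}(b) with $y=\theta$ gives $ARL_0\sim1/\gamma$. Let $n=\lceil\theta/\beta\rceil=O(\theta^3)$. Then $\gamma n\to0$, and $z^n(1-z)\le\beta r^n$ on $[0,r]$. By (\ref{mix}), (\ref{w1}) and reversibility,
\begin{equation}\label{kac}
\gamma\sim P(\tau_V=n+1)=p\,P(V_1,\dots,V_{n+1}\in B\mid V_0\notin B).
\end{equation}
Put $\xi_t=\theta(|V_t|^2-h)/(2b)$. We have
\[
|V_{t+1}|^2-|V_t|^2=-s^2(|V_t|^2-N)+2rsV_t\cdot Z_{t+1}+s^2(|Z_{t+1}|^2-N).
\]
Together with Lemma \ref{chi}, this shows that, given $V_0\notin B$, the finite-dimensional laws of $\xi_t$ converge to those of $\mathcal E+W_t$. Here $\mathcal E$ is standard exponential and $W$ is an independent walk with $N(-x_0^2/2,x_0^2)$ steps.

We next rule out late exceedances. Put $v_t=1-r^{2t}$, so that $v_t\theta^2\ge\min(tx^2,\theta^2)/2$. If $\xi_0\le y$ and $v_t\theta^2\ge4y$, then $h-E(|V_t|^2\mid V_0)\ge v_t\lambda/2$. Hence $b-E(|V_t|\mid V_0)\ge v_t\theta/4$, and Gaussian concentration gives
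\[
P(V_t\notin B\mid V_0)\le e^{-v_t\theta^2/32}.
\]
For fixed $y$ and large $j$, the sum over $j\le t\le n+1$ is at most $\sum_{t\ge j}e^{-tx^2/64}+C\theta^3e^{-\theta^2/64}$. Take the limit along the sequence, then let $j\to\infty$ and $y\to\infty$. The conditional probability in (\ref{kac}) tends to
\[
P(\mathcal E+W^*\le0)=E(1-e^{W^*})^+,\qquad W^*=\max_{t\ge1}W_t.
\]
Now $W^*$ is the sum of $W_1$ and an independent copy of $(W^*)^+$. So for $0<y<1$,
\[
E(1-e^{yW^*})^+=Ee^{y(W^*)^+}-Ee^{yW^*}=\big(1-e^{-x_0^2y(1-y)/2}\big)Ee^{y(W^*)^+}.
\]
As $y\uparrow1$ the last expectation is asymptotic to $\upsilon(x_0)/(1-y)$. Thus $E(1-e^{W^*})^+=x_0^2\upsilon(x_0)/2$, as required.

Suppose now that $x_0=0$. Lemma \ref{spec}(b),(c) gives $ARL_0\ge(2+o(1))/(x^2p)$. For the reverse bound, fix $\epsilon>0$ and inspect the chart only at multiples of $j=\lceil\epsilon^2/x^2\rceil$. This can only postpone the alarm. The inspected chain is a chart with weight $1-r^j$, whose parameter $x$ tends to $\epsilon$. By the first case,
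\[
ARL_0\le\frac{(2+o(1))j}{\epsilon^2\upsilon(\epsilon)p}=\frac{2+o(1)}{x^2\upsilon(\epsilon)p}.
\]
Let $\epsilon\to0$. \qed

\medskip
\noindent{\bf Remark.} For fixed $N$, the approximation in Theorem 1 of Wu and Wu (2022) amounts to replacing $\upsilon(x)$ by $e^{-\rho_+x}$. The factors $\upsilon$ and $1-N/b^2$ are familiar from approximations for chi-square scans (Siegmund et al., 2011), and Wu and Siegmund (2022) give related approximations for the false detection probability of the MEWMA chart. What we need from Theorem 1 is that (\ref{arl}) holds uniformly in $N$.

\medskip
We turn to the design. For each $\beta$, $ARL_0$ increases continuously with $b$, so the constraint $ARL_0=T$ determines $b$. Let $S(\beta)$ be the resulting SADDT. With $\Lambda$ as in (\ref{Lam}), put
\[
K=\frac{T\delta^2}{\sqrt N},\qquad L=\ln K,\qquad D=\frac\Lambda{\delta^2},\qquad q=\frac\Lambda{N+\Lambda},\qquad k=\frac{\beta D}2.
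\]
We assume
\begin{equation}\label{A}
T\to\infty,\qquad K\ge\ln^3(NT),\qquad D\to\infty.
\end{equation}
Equation (\ref{Lam}) reads $I(\Lambda)+\ln(1+\Lambda/N)=L+\ln(\sqrt Nf(N))$, so it has a unique positive root for large $K$. By Lemma \ref{chi},
\begin{equation}\label{scale}
I(\Lambda)\sim L,\qquad q\Lambda\asymp L,\qquad\Lambda\asymp L+\sqrt{NL},\qquad T/D=K^{1+o(1)}.
\end{equation}

Let $c(k)=-\ln(1-\sqrt k)/k$ for $0<k<1$, and $c(k)=\infty$ elsewhere on $[0,\infty]$. The function $c(\kappa^2)=\sum_{j\ge1}\kappa^{j-2}/j$ has positive second derivative on $(0,1)$. So $c$ has a unique, nondegenerate minimum $c^*=c(k^*)$, and these are the constants in (\ref{old}). Put $\kappa_*=\sqrt{k^*}$ and
\[
R(q,y)=c^*\ln\big(4k^*\upsilon(2\kappa_*y)\big)-\frac{1+2\kappa_*-(3-2\kappa_*)q}{8\kappa_*(1-\kappa_*)^2}+\frac{y\,\omega((1-\kappa_*)y)}{1-\kappa_*}.
\]

\begin{theorem}
Let $N$ and $\delta$ depend on $T$ in any way that satisfies (\ref{A}).

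(i) If $k\to k_0\in[0,\infty]$, then $S(\beta)/D\to c(k_0)/2$. Consequently $\inf_{0<\beta\le1}S(\beta)\sim c^*D/2$.

(ii) Suppose also that $q\delta^2=O(1)$, which holds whenever $\delta$ is bounded. Then
\begin{equation}\label{main}
\inf_{0<\beta\le1}S(\beta)=\frac{c^*\Lambda}{2\delta^2}+\frac{R(q,\delta\sqrt q)+o(1)}{q\delta^2},
\end{equation}
and the remainder is $o(1/L)$ times the leading term. A sequence of weights attains (\ref{main}) if and only if $k=k^*+o(L^{-1/2})$. One such weight and its control limit are
\begin{equation}\label{design}
\beta^*=\frac{2k^*\delta^2}\Lambda,\qquad b^2=N+\Lambda+\frac2q\Big(\ln\big(4k^*\upsilon(2\kappa_*\delta\sqrt q)\big)+o(1)\Big).
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first excludes all weights of the wrong size, including those so small that the chart never reaches stationarity.

\begin{lemma}\label{loc}
Assume (\ref{A}), $ARL_0=T$ and $k\to k_0\in[0,\infty]$. If $0<k_0<1$, then $\lambda\sim\Lambda$. Otherwise $S(\beta)/D\to\infty$.
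\end{lemma}

\noindent{\it Proof.} Put $a=\delta^2(2-\beta)/\beta$. Under $P^\mu$, with $V_0=U_0$,
\begin{equation}\label{shift}
U_t=V_t+m_t\e,\qquad m_t=\sqrt a\,(1-r^t)\le s\delta t.
\end{equation}
Fix $y>0$ and let $n=\lfloor yD\rfloor$. For the second assertion it suffices to show that $P^\mu_{\pi_*}(\tau\le n)\to0$.

\smallskip
\noindent{\it Case 1: $k\le L^{-6}$.} We show that an early detection would make a false alarm likely. Start $V_0$ from $\pi_*$ and put $\sigma^2=s^2n=O(L^{-6})$.

We first bound $b$ on both sides. For large $\theta$, Lemmas \ref{chi} and \ref{spec} give $\beta T+1\ge e^{\theta^2/4}/(2\theta^2)$. Since $\beta T=2kT/D\le K^{1+o(1)}$, it follows that $\theta\le C\sqrt L$. (In this case $\theta$ may be negative.) Anderson's inequality on successive blocks of length $n$ gives
\[
T\le n\big/P\big((1-r^{2n})\chi^2_N>h\big).
\]
Since $n/T\to0$ and $\inf_NP(\chi^2_N>N)>0$, eventually $h\ge(1-r^{2n})N\ge\sigma^2N/2$.

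By rotation invariance, $E(\e\cdot V_0)^2\le h/N$. Doob's inequality then gives $\max_{t\le n}|\e\cdot V_t|=O_p(b/\sqrt N+\sigma)=O_p(b/\sqrt N)$. Also $m_n^2\le y\sigma^2\Lambda$ and $\Lambda\le CL\sqrt N$. Hence
\[
\max_{t\le n}(|U_t|^2-|V_t|^2)\le m_n^2+2m_n\max_{t\le n}|\e\cdot V_t|=O_p(Lb\sigma).
\]
So, outside an event of probability $o(1)$, $\tau\le n$ implies $|V_t|\ge b-L^2\sigma$ for some $1\le t\le n$.

Consider the first such $t$. Put $n'=\lceil L^4\rceil n$, $z=r^{n'}$ and $\sigma'=\sqrt{1-z^2}$. Then $z\to1$ and $\sigma'\sim L^2\sigma=O(1/L)$. Given the past, $|V_{t+n'}|^2$ has the law of $(z|V_t|+\sigma'\xi)^2+\sigma'^2\chi^2_{N-1}$, where $\xi$ is standard normal and independent of $\chi^2_{N-1}$. The event $\{\xi\ge3,\ \chi^2_{N-1}\ge N-1\}$ has probability bounded away from zero. On it, eventually,
\[
|V_{t+n'}|^2\ge(zb+\sigma')^2+\sigma'^2(N-1)=h+b\sigma'(2z-\sigma'\theta)>h.
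\]
By (\ref{level}) and (\ref{scale}),
\[
P^\mu_{\pi_*}(\tau\le n)\le o(1)+CP^0_{\pi_*}(\tau\le n+n')\le o(1)+C(n+n')/T\to0.
\]

In the remaining cases $k>L^{-6}$, so $\beta T\ge K^{1-o(1)}$, while $\ln N\le K^{1/3}$. Lemma \ref{spec}(a), and (b) with $y=2$, give $p\le2/(\beta T)\to0$. By Lemma \ref{chi} this forces $\theta\to\infty$. Lemma \ref{spec}(b),(c) then gives $\beta T+1\ge1/(2\theta^2p)$. Therefore
\begin{equation}\label{Ilam}
I(\lambda)\sim\ln(\beta T)=L(1+o(1))+\ln k.
\end{equation}
By Lemma \ref{chi}, $\lambda\ge(1-o(1))\Lambda$, and $\lambda\sim\Lambda$ if $k$ is bounded. This proves the first assertion.

Moreover $\theta^2=O(\ln T)$, so $n_0/T\le C\ln(NT)/(\beta T)\to0$. By Lemma \ref{occ}, it is now enough to show that $P^\mu_\pi(\tau\le n)\to0$. So let $V$ be stationary. Note that $r^{-t}\e\cdot V_t$ and $r^{-2t}(|V_t|^2-N)$ are martingales when $r>0$.

\smallskip
\noindent{\it Case 2: $k>L^{-6}$, and $k_0=0$ or $1\le k_0<\infty$.} Here $\beta\to0$, $\beta n\to2k_0y$ and $a\sim\Lambda/k$. Thus $m_n^2/\Lambda$ tends to $(1-e^{-2k_0y})^2/k_0<1$, which is read as $0$ if $k_0=0$. By Doob's inequality,
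\[
\max_{t\le n}|\e\cdot V_t|=O_p(1),\qquad\max_{t\le n}\big||V_t|^2-N\big|=O_p(\sqrt N)=o_p(\Lambda).
\]
Since $\lambda\sim\Lambda$, the claim follows from (\ref{shift}).

\smallskip
\noindent{\it Case 3: $k\to\infty$.} Cover $\{0,\dots,n\}$ by $O(k)$ blocks of $\lfloor1/(2\beta)\rfloor+1$ points. Doob's inequality on each block gives $E\max_{t\le n}|\e\cdot V_t|^4=O(k)$. Since $a\le\Lambda/k$, we obtain $\max_{t\le n}(|U_t|^2-|V_t|^2)=O_p(\lambda k^{-1/4})$. Put $\lambda'=(1-k^{-1/5})\lambda$. Lemma \ref{spec}(a),(c) at the level $N+\lambda'$ gives
\[
P^\mu_\pi(\tau\le n)\le o(1)+P\big(\max_{t\le n}|V_t|^2>N+\lambda'\big)\le o(1)+Ck\theta^2p(\lambda').
\]
By Lemma \ref{chi} and (\ref{Ilam}), $p(\lambda')/p(\lambda)\le2\exp(2k^{-1/5}I(\lambda))=K^{o(1)}$. Also $kp(\lambda)\le D/T=K^{-1+o(1)}$, and $\theta^2=O(K^{1/3})$ by (\ref{A}). The last term is thus at most $K^{-2/3+o(1)}$. \qed

\medskip
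The second lemma expands the delay of a given chart. Its proof is in the Appendix.

\begin{lemma}\label{delay}
Put $\eta=-\ln r$, $a=\delta^2(2-\beta)/\beta$ and $\kappa=\sqrt{\lambda/a}$. Suppose that $\theta\to\infty$, $\beta\to0$, $\ln N\le e^{2I(\lambda)/5}$, and $\kappa$ has a limit in $(0,1)$. Then $\eta\,SADDT=-\ln(1-\kappa)+o(1)$. If also $x=O(1)$, then with $d=x(1-\kappa)/(2\kappa)$,
\begin{equation}\label{exp}
SADDT=-\frac{\ln(1-\kappa)}\eta-\frac\kappa{4\eta(1-\kappa)^2}\Big(\frac{4\kappa-2}\lambda+\frac{(2\kappa+1)N}{\lambda^2}\Big)+\frac{\omega(d)}d+o\Big(\frac1{\eta\theta^2}\Big).
\end{equation}
\end{lemma}

\noindent{\it Proof of Theorem 2.} For $k_0\notin(0,1)$, part (i) is Lemma \ref{loc}. For $k_0\in(0,1)$ we have $\lambda\sim\Lambda$, $I(\lambda)\sim L$, $\ln N\le e^{L/3}$ and $\eta\sim2k/D\to0$. Also
\begin{equation}\label{kap}
\kappa^2=\frac k{1-\beta/2}\cdot\frac\lambda\Lambda\to k_0.
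\end{equation}
So Lemma \ref{delay} applies and gives $S(\beta)/D\to c(k_0)/2$. The statement about the infimum follows because $[0,\infty]$ is compact.

For (ii), take any weights with $k\to k^*$. Then $x^2\sim2\beta q\Lambda\sim4k^*q\delta^2=O(1)$, and $\beta=O(1/L)$. Since $2\beta\lambda\sim4k^*\delta^2$, Theorem 1 and (\ref{Lam}) give
\[
f(N+\Lambda)/f(N+\lambda)\sim4k^*\upsilon(2\kappa_*\delta\sqrt q).
\]
Between $\Lambda$ and $\lambda$, the derivative of $-\ln f(N+y)$ is $(y+2)/(2(N+y))\sim q/2$. This proves the formula for $b^2$ in (\ref{design}).

It follows that $\lambda/\Lambda=1+O(1/L)$, and so $\kappa^2=k+O(1/L)$ by (\ref{kap}). Since $c'(k^*)=0$, we have $c(\kappa^2)=c(k)+o(1/L)$. Also $a=\delta^2\coth(\eta/2)$, which gives
\[
\frac1\eta=\frac\lambda{2\delta^2\kappa^2}\big(1+O(L^{-2})\big).
\]
Recall that $1/(q\delta^2)\asymp D/L$, and note that $qN/\lambda=1-q+o(1)$ and $d\sim(1-\kappa_*)\delta\sqrt q$. Up to $o(D/L)$, the three terms of (\ref{exp}) are therefore
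\[
\frac{c(k)\Lambda+c^*(\lambda-\Lambda)}{2\delta^2},\qquad
-\frac{(4\kappa_*-2)q+(2\kappa_*+1)(1-q)}{8\kappa_*(1-\kappa_*)^2q\delta^2},\qquad
\frac{\omega((1-\kappa_*)\delta\sqrt q)}{(1-\kappa_*)\delta\sqrt q}.
\]
Adding them, we find
\[
S(\beta)=\frac{c(k)D}2+\frac{R(q,\delta\sqrt q)}{q\delta^2}+o(D/L).
\]
By (i), any weights that come within $o(D/L)$ of the infimum satisfy $k\to k^*$. Since $c(k)-c^*\asymp(k-k^*)^2$ near $k^*$, all the assertions of (ii) follow. \qed

\medskip
Solving (\ref{Lam}) asymptotically gives three regimes.

\begin{cor}
Fix $\delta>0$. Then (\ref{main}) holds uniformly over $1\le N\le T^2/(\ln T)^7$. In this range:

(a) If $N$ is fixed, then
\[
\inf_\beta S(\beta)=\frac{c^*}{\delta^2}\Big(\ln T+\frac{N-2}2\ln\ln T+\ln\frac{\delta^2}{2\Gamma(N/2)}-\frac N2\Big)+\frac{R(1,\delta)}{\delta^2}+o(1).
\]

(b) If $N/\ln T\to\varrho\in[0,\infty)$, then $\inf_\beta S(\beta)\sim c^*\ell\ln T/(2\delta^2)$. Here $\ell>0$ solves $\ell-\varrho\ln(1+\ell/\varrho)=2$, and $\ell=2$ if $\varrho=0$.

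(c) If $N/\ln T\to\infty$, then $\inf_\beta S(\beta)\sim c^*\delta^{-2}\sqrt{N\ln(T/\sqrt N)}$.
\end{cor}

\noindent{\bf Remark.} The weight in (\ref{old}) has $k\sim k^*\Lambda/(2\ln T)$. In the setting of Corollary 1, Theorem 2(i) shows that it is first-order optimal exactly when $N=o(\ln T)$. At $\varrho=1.5$ one has $\ell>2/k^*$. So for $N\ge1.5\ln T$ the ratio of its delay to the minimal delay tends to infinity, even when $b$ is calibrated exactly.

\medskip
\noindent{\bf Example: Twenty streams}

Wu and Wu (2022, Table 3) simulated the chart with $N=20$, $\beta=0.05$ and $b^2=41.73$, for which $ARL_0\approx1020$. Table 1 compares their delays, which are conditional on no alarm by $\nu=100$, with (\ref{exp}). It also shows the first-order formula of their Lemma 2, $-\beta^{-1}\ln\big(1-\sqrt{b^2\beta/(2\delta^2)}\big)$. At this moderate $ARL_0$, (\ref{exp}) is accurate for the two larger signals and too low for $\delta=1$, where $\kappa\approx0.75$.

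\begin{center}
Table 1. Delays for $N=20$, $\beta=0.05$ and $b^2=41.73$\\[4pt]
\begin{tabular}{|c|c|c|c|}\hline
$\delta$ & First-order formula & Formula (\ref{exp}) & Simulation\\\hline
1.0 & undefined & 21.7 & 25.09\\
1.5 & 22.8 & 14.0 & 14.06\\
2.0 & 14.3 & 9.8 & 9.86\\\hline
\end{tabular}
\end{center}

\section{Comparison with Arbitrary Procedures}

Definition (\ref{saddt}) applies to any stopping rule with finite $ARL_0$. Let $S_{\min}$ be the infimum of $\sup_{|\mu|=\delta}SADDT$ over all rules with $T\le ARL_0<\infty$. The classical reduction of a spherical alternative to the chi-square test (see Ingster and Suslina, 2003) gives a benchmark for Theorem 2.

\begin{theorem}
We always have $S_{\min}\ge T/(2+2K)$. Under (\ref{A}), $S_{\min}\sim D$, and hence
\[
S_{\min}\big/\inf_\beta S(\beta)\to2/c^*\approx0.8145.
\]
\end{theorem}

\noindent{\it Proof.} Given a rule $\tau$, define a test based on $n$ observations by
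\[
\varphi_n(x_1,\dots,x_n)=\frac1{ARL_0}\sum_{\nu\ge0}P_\infty(\nu<\tau\le\nu+n\mid X_{\nu+1}=x_1,\dots,X_{\nu+n}=x_n).
\]
The $\nu$th summand is at most $P_\infty(\tau>\nu)$, so $0\le\varphi_n\le1$. As in (\ref{level}), the level is at most $n/T$. Moreover $SADDT=\sum_{n\ge0}(1-E^\mu\varphi_n)$, and the terms are nonincreasing. Average $\mu$ over the sphere of radius $\delta$. The likelihood ratio is then an increasing function of $|X_1+\dots+X_n|^2/n$, which has the noncentral law $\chi^2_N(n\delta^2)$ under the alternative.

This law is a mixture of $\chi^2_{N+2J}$, where $J$ is Poisson with mean $n\delta^2/2$. The total variation distance between $\chi^2_j$ and $\chi^2_{j+2}$ is $\frac12E|\chi^2_j/j-1|\le(2j)^{-1/2}$. So the average power is at most $n(1+K)/T$. Summing $(1-n(1+K)/T)^+$ over $n$ gives the first claim.

Now assume (\ref{A}), fix $0<\epsilon<1$, and take $n=\lfloor(1-\epsilon)D\rfloor$. By Lemma \ref{chi} and (\ref{scale}), the chi-square critical value at level $n/T$ is $N+\Lambda(1+o(1))$. On the other hand, $\chi^2_N(n\delta^2)=N+(1-\epsilon)\Lambda+o_p(\Lambda)$. By the Neyman--Pearson lemma the average power tends to zero, uniformly over rules. Hence $S_{\min}\ge(1-\epsilon-o(1))D$.

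For the upper bound, apply the chi-square test of level $j/(2T)$ to the last $n=\lceil(1+\epsilon)D\rceil$ observations, at those multiples of $j=\lceil\epsilon D\rceil$ that are at least $n$. A union bound gives $ARL_0\ge T$, and independence of disjoint windows gives $ARL_0<\infty$. The critical value is again $N+\Lambda(1+o(1))$, so the power tends to one. Any $n+j$ consecutive post-change observations contain a complete tested window. Therefore $SADDT\le(n+j)(1+o(1))$. Let $\epsilon\to0$. \qed

\section{Discussion and Conclusions}

Theorem 2 extends the design (\ref{old}) from dimensions below $\ln T$ to dimensions almost as large as $T^2$, and it allows weak signals. It also reduces the relative error from $o(1)$ to $o(1/L)$. The constants $k^*$ and $c^*$ of Srivastava and Wu (1993) remain correct throughout, provided $2\ln T$ is replaced by $\Lambda$.

By Theorem 3, no procedure has delay $o(T)$ in all directions unless $K\to\infty$. Condition (\ref{A}) asks for a logarithmic factor more. We have not determined the exact boundary for the MEWMA chart, nor treated signals so strong that $D$ stays bounded. The comparison with arbitrary procedures is of first order only. Unknown covariance, serial dependence and thresholded charts for sparse signals need further work.

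\section{Appendix: Proof of Lemma \ref{delay}}

We expand the equation for the crossing time in terms of two martingales. Optional stopping removes the linear terms. The overshoot is handled in the manner of nonlinear renewal theory (Woodroofe, 1982), with a direct argument because the dimension varies. Unless indicated otherwise, we work under $P^\mu_\pi$.

\medskip
\noindent{\it Step 1: Location of the crossing.} The processes
\[
\alpha_t=\frac{r^{-t}\,\e\cdot V_t}{\sqrt a},\qquad\zeta_t=\frac{r^{-2t}(|V_t|^2-N)}a
\]
are mean-zero martingales, with
\begin{equation}\label{mom}
E\alpha_t^2=r^{-2t}/a,\qquad E\zeta_t^2=2Nr^{-4t}/a^2,\qquad E\alpha_t\zeta_t=0.
\end{equation}
Put $H(u)=(1-e^{-u})^2$. By (\ref{shift}),
\begin{equation}\label{id}
(|U_t|^2-h)/a=H(\eta t)-\kappa^2+H'(\eta t)\alpha_t+e^{-2\eta t}\zeta_t.
\end{equation}
Let $u_0=-\ln(1-\kappa)$, so that $H(u_0)=\kappa^2$. Define
\[
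n=\lceil(u_0+1)/\eta\rceil,\qquad\bar\tau=\min(\tau,n),\qquad w=\eta\bar\tau-u_0,\qquad M=\max_{t\le n}(|\alpha_t|+|\zeta_t|).
\]
Both $1/a$ and $N/a^2$ are at most $\theta^{-2}$. So Doob's inequality gives $EM^4=O(\theta^{-4})$.

Fix $c_1>0$ such that eventually $2c_1<\min(\kappa^2,H(u_0+1)-\kappa^2)$, and let $G=\{M\le c_1\}$. Then $P(G^c)=O(\theta^{-4})$. On $G$ we have $|U_0|^2<N+\lambda/2$ and $\tau\le n$, and (\ref{id}) gives
\[
H(\eta\tau)\ge\kappa^2-M,\qquad H(\eta(\tau-1))\le\kappa^2+M.
\]
It follows that
\begin{equation}\label{wb}
|w|\le C(M+\eta).
\end{equation}
This also holds off $G$, because $w$ is bounded.

\medskip
\noindent{\it Step 2: Reduction to $Ew$.} Let $F=\{v:2|\e\cdot v|/\sqrt a+||v|^2-N|/a>c_1\}$, so that $\pi(F)=O(\theta^{-4})$. If $\tau>jn$, then $V_n,V_{2n},\dots,V_{jn}$ all lie in $F$. The norm of $1_F\mathcal P^n1_F$ is at most $\pi(F)+r^n\le1/2$. Hence $P(\tau>jn)\le2^{1-j}\pi(F)$, and
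\begin{equation}\label{tail}
\eta E(\tau-n)^+=O(\theta^{-4}).
\end{equation}

Now use Lemma \ref{occ}. Lemmas \ref{chi} and \ref{spec} give $\beta ARL_0\ge e^{I(\lambda)}/(C\theta^2)$. Together with $h\le4N\theta^2$ and the assumption on $\ln N$, this gives
\[
n_0/ARL_0\le\eta n_0^2/ARL_0=O(\theta^{-4}).
\]
Under $P^\mu_u$, uniformly in $u\in B$, the variable $|U_{n_0}|^2$ has mean $N+a(1+o(1))$ and variance $O(N+a)=o(\lambda^2)$. It therefore exceeds $h$ with probability at least $1/2$. So $\sup_{u\in B}E^\mu_u\tau\le2n_0$, and $\pi''$ contributes $O(\theta^{-4})$ to $\eta\,SADDT$.

The positive measure $(1+Ch^{-2})\pi-\pi'$ is at most $2\pi$. It has mass $O(\theta^{-4})$, since $h\ge\theta^2$. By (\ref{tail}) and $\tau\le n+(\tau-n)^+$, the integral of $\eta E^\mu_u\tau$ against it is $O(\theta^{-4})$. We conclude that
\begin{equation}\label{red}
\eta\,SADDT=u_0+Ew+O(\theta^{-4}).
\end{equation}
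With (\ref{wb}), this proves the first assertion of the lemma.

From now on let $x\to x_0\in[0,\infty)$. Then $\eta=O(\theta^{-2})$ and $Ew^4=O(\theta^{-4})$.

\medskip
\noindent{\it Step 3: The overshoot.} For fixed $l\ge0$ put
\[
h_l=h-2bsl,\qquad\tau_l=\inf\{t\ge1:|U_t|^2>h_l\},\qquad Y_l=\frac{|U_{\tau_l}|^2-h_l}{2bs}.
\]
Since $bs/\lambda=x/\theta^2\to0$, we have $h_l-N\sim\lambda$. We claim that, far enough along the sequence,
\begin{equation}\label{ot}
P(Y_l>y,\ G)\le Ce^{-y}\qquad(y\ge0),
\end{equation}
with $C$ independent of $l$.

Write $U_t=v+sZ_t$, where $v=rU_{t-1}+\beta\sqrt a\,\e$. If $|U_{t-1}|^2\le h_l$ and $|\alpha_{t-1}|\le1$, then $\e\cdot U_{t-1}\le2\sqrt a$, and so
\[
|v|^2\le v_1^2:=h_l-s^2N+5\beta a.
\]
The noncentral chi-square family has monotone likelihood ratio in its noncentrality (Karlin, 1968). So the law of $|v+sZ_t|^2$, given that it exceeds $h_l$, is stochastically largest when $|v|=v_1$. In that case
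\[
\frac{|v+sZ_t|^2-h_l}{2bs}=\frac{5\beta a}{2bs}+\frac{v\cdot Z_t}b+\frac{s(|Z_t|^2-N)}{2b}.
\]
The first term lies in $[0,C]$. The second is centered normal with variance tending to one. The third tends to zero and has bounded exponential moments of every fixed order. Thus the sum is positive with probability at least $1/3$, and it exceeds $y$ with probability at most $Ce^{-y}$. Conditioning on the past at time $t-1$ now gives $P(\tau_l=t,Y_l>y,G)\le Ce^{-y}P(\tau_l=t)$. Summing over $t\le n$ proves (\ref{ot}).

Suppose $x_0>0$, so that $d\to d_0>0$. As in Step 1, $\eta\tau_l-u_0\to0$ in probability. Since $M\to0$ in probability, at the times $t-1=\tau_l+i$ with $i\ge0$ fixed we have
\[
\e\cdot U_{t-1}=\sqrt a\,(\kappa+o_p(1)),\qquad|U_{t-1}|^2-N=\lambda(1+o_p(1)),\qquad|v|=b(1+o_p(1)).
\]
The next increment is
\[
|U_t|^2-|U_{t-1}|^2=-s^2(|U_{t-1}|^2-N)+2r\beta\sqrt a\,\e\cdot U_{t-1}+\beta^2a+2s\,v\cdot Z_t+s^2(|Z_t|^2-N).
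\]
After division by $2bs$, it equals
\[
-\frac x2+\frac x{2\kappa}+\frac{v\cdot Z_t}{|v|}+o_p(1)=d_0+\frac{v\cdot Z_t}{|v|}+o_p(1).
\]
The variables $v\cdot Z_t/|v|$ after time $\tau_l$ are independent standard normals, independent of the past at $\tau_l$.

Hence, on $\{Y_l\le l/2\}$, $Y_0$ differs by $o_p(1)$ from the overshoot of an $N(d_0,1)$ walk over the independent level $l-Y_l\in[l/2,l]$. Indeed, that walk crosses in a tight number of steps and has continuous marginal laws. By (\ref{ot}), $P(Y_l>l/2)\le Ce^{-l/2}+o(1)$. Letting $l\to\infty$, we see that $Y_0$ converges in law to the limiting overshoot of the walk. Uniform integrability from (\ref{ot}) gives $E(Y_0;G)=\omega(d)+o(1)$.

Put $\Omega=(|U_{\bar\tau}|^2-h)/a$. On $G$ it equals $2\kappa^2x\theta^{-2}Y_0$. Off $G$, (\ref{id}) gives $|\Omega|\le1+M\le CM$. Therefore
\begin{equation}\label{om}
E\Omega^2=O(\theta^{-4}),\qquad E\Omega=2\kappa^2x\theta^{-2}\omega(d)+o(\theta^{-2}).
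\end{equation}
If $x_0=0$, then (\ref{om}) follows from (\ref{ot}) alone, since both $E\Omega$ and its stated main term are $o(\theta^{-2})$.

\medskip
\noindent{\it Step 4: Second-order expansion.} Write $\alpha=\alpha_{\bar\tau}$, $\zeta=\zeta_{\bar\tau}$, $z=1-\kappa$, and
\[
H_1=H'(u_0)=2z\kappa,\qquad H_2=H''(u_0)=2z(1-2\kappa).
\]
Taylor's formula in (\ref{id}) gives
\begin{equation}\label{tay}
\Omega=H_1w+\tfrac12H_2w^2+(H_1+H_2w)\alpha+z^2(1-2w)\zeta+O(|w|^3+w^2M).
\end{equation}
The remainder has expectation $O(\theta^{-3})$. Since $w$ is bounded, the fourth-moment bounds and (\ref{om}) also show that
\begin{equation}\label{lin}
\|w+\alpha+z^2\zeta/H_1\|_2=O(\theta^{-2}).
\end{equation}

Let $t_0=\lfloor u_0/\eta\rfloor$. By (\ref{mom}) and Doob's inequality, the oscillations of $\alpha_t$ and $\zeta_t$ over $|\eta t-u_0|\le\theta^{-1/2}$ are $o(1/\theta)$ in $L^2$. Also $P(|w|>\theta^{-1/2})\to0$ and $EM^4=O(\theta^{-4})$. Hence $\alpha-\alpha_{t_0}$ and $\zeta-\zeta_{t_0}$ are $o(1/\theta)$ in $L^2$. So, up to $o(\theta^{-2})$,
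\[
E\alpha^2=\frac1{az^2},\qquad E\zeta^2=\frac{2N}{a^2z^4},\qquad E\alpha\zeta=0.
\]
Optional stopping gives $E\alpha=E\zeta=0$. Take expectations in (\ref{tay}), and use (\ref{lin}) in the quadratic terms:
\[
H_1Ew=E\Omega+\frac{H_2}{2az^2}-\frac{2N}{a^2}\Big(\frac{H_2}{2H_1^2}+\frac2{H_1}\Big)+o(\theta^{-2}).
\]
Finally, substitute $a=\lambda/\kappa^2$, (\ref{om}) and $\eta\sim x^2/(2\theta^2)$ to obtain
\[
Ew=\eta\,\frac{\omega(d)}d+\frac{\kappa(1-2\kappa)}{2\lambda z^2}-\frac{N\kappa(1+2\kappa)}{4\lambda^2z^2}+o(\theta^{-2}).
\]
With (\ref{red}), this is (\ref{exp}). \qed

\section*{References}
\begin{description}
\item[{\rm Aldous, D. J. and Brown, M. (1992).}] Inequalities for rare events in time-reversible Markov chains I. In {\em Stochastic Inequalities}, IMS Lecture Notes {\bf 22}, 1--16.
\item[{\rm Anderson, T. W. (1955).}] The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proceedings of the American Mathematical Society} {\bf 6}, 170--176.
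\item[{\rm Chan, H. P. (2017).}] Optimal sequential detection in multi-stream data. {\em Annals of Statistics} {\bf 45}, 2736--2763.
\item[{\rm Chen, Y., Wang, T., and Samworth, R. J. (2022).}] High-dimensional, multiscale online changepoint detection. {\em Journal of the Royal Statistical Society B} {\bf 84}, 234--266.
\item[{\rm Halme, T. and Koivunen, V. (2026).}] Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008.
\item[{\rm Halme, T., Veeravalli, V. V., and Koivunen, V. (2024).}] Quickest change detection for multiple data streams using the James--Stein estimator. arXiv:2404.05486.
\item[{\rm Han, D. and Tsung, F. (2004).}] A generalized EWMA control chart and its comparison with the optimal EWMA, CUSUM and GLR schemes. {\em Annals of Statistics} {\bf 32}, 316--339.
\item[{\rm Ingster, Yu. I. and Suslina, I. A. (2003).}] {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
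\item[{\rm Karlin, S. (1968).}] {\em Total Positivity}. Stanford University Press.
\item[{\rm Knoth, S. (2018).}] The steady-state behavior of multivariate exponentially weighted moving average control charts. arXiv:1808.05069.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992).}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}, 46--53.
\item[{\rm Novikov, A. A. (1990).}] On the first exit time of an autoregressive process beyond a level and an application to the ``change-point'' problem. {\em Theory of Probability and its Applications} {\bf 35}, 269--279.
\item[{\rm Prabhu, S. S. and Runger, G. C. (1997).}] Designing a multivariate EWMA control chart. {\em Journal of Quality Technology} {\bf 29}, 8--15.
\item[{\rm Siegmund, D. (1985).}] {\em Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.
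\item[{\rm Siegmund, D. and Yakir, B. (2008).}] Minimax optimality of the Shiryayev--Roberts change-point detection rule. {\em Journal of Statistical Planning and Inference} {\bf 138}, 2815--2825.
\item[{\rm Siegmund, D., Yakir, B., and Zhang, N. R. (2011).}] Detecting simultaneous variant intervals in aligned sequences. {\em Annals of Applied Statistics} {\bf 5}, 645--668.
\item[{\rm Srivastava, M. S. and Wu, Y. (1993).}] Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. {\em Annals of Statistics} {\bf 21}, 645--670.
\item[{\rm Woodroofe, M. (1982).}] {\em Nonlinear Renewal Theory in Sequential Analysis}. SIAM, Philadelphia.
\item[{\rm Wu, Y. and Siegmund, D. (2022).}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
\item[{\rm Wu, Y. and Wu, W. B. (2022).}] Sequential detection of common change in high-dimensional data stream. arXiv:2206.11727.
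\item[{\rm Xie, Y. and Siegmund, D. (2013).}] Sequential multi-sensor change-point detection. {\em Annals of Statistics} {\bf 41}, 670--692.
\end{description}

\end{document}
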